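\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nk}[1]{\|#1\|_{[k]}}

\begin{document}

\title{A short convergence proof for distributed stochastic gradient tracking with variance reduction in non-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
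\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Jiang, Zeng, Sun and Chen that the GT-VR algorithm has an $O(\frac1k)$ convergence rate for smooth non-convex finite-sum optimization over a network. We measure errors by their root-mean-square norms along the whole trajectory. A single scalar $U$ then bounds the consensus error, the tracking error and the motion of the network average, and is in turn bounded by them. This gives $U\le\theta U+B$ with $\theta<1$, and every assertion of the theorem follows. The proof needs no matrix inequality, Lyapunov function or martingale convergence theorem. It covers the entire parameter range of the original theorem. With an explicit step-size, it also covers every network radius $\rho<1$ and every refresh probability $P\in(0,1]$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed finite-sum optimization, agents that hold different parts of a dataset minimize a common cost by exchanging information with their neighbors. A stochastic method for this task has two errors to remove. Sampled gradients are noisy, which is addressed by variance reduction, for example SVRG \cite{svrg} and its loopless form \cite{hofmann,lsvrg}. Local gradients differ from the global gradient, which is addressed by gradient tracking \cite{xu15,next,diging}. When the two techniques are combined, each feeds its error into the other, and a convergence proof has to control this coupling.

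Several such combinations have been analyzed for non-convex costs. Xin, Khan and Kar have studied GT-SARAH \cite{gtsarah} and GT-SAGA \cite{gtsaga}, the latter by means of linear time-invariant error dynamics. Jiang, Zeng, Sun and Chen \cite{gtvr} have introduced GT-VR, in which every agent refreshes its SVRG snapshot with probability $P$. Their main theorem gives an $O(\frac1k)$ rate. Its proof derives three coupled mean-square recursions, bounds the spectral radius of the resulting $3\times3$ matrix with a test vector, sums the unrolled system, and applies the Robbins--Siegmund theorem. The hypotheses require $\rho^2<\frac13$ and force $P>\frac12$. More recently, Mei and Zhang \cite{mei} have treated a clipped tracking method, and Liu et al.\ \cite{liu} have treated a primal-dual method through a spectral change of coordinates. These results concern other algorithms, and we know of no other proof of the theorem of \cite{gtvr}.

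Our proof builds on known ideas. Xu, Zhu, Soh and Xie \cite{xu15,xu18} have analyzed gradient tracking through the energies of the error sequences, for convex costs and exact gradients. Nedi\'c, Olshevsky and Shi \cite{diging} have used a small-gain argument in weighted maximum norms for strongly convex costs, and our Proposition~\ref{prop_net} is a mean-square counterpart of \cite[Lemma~5]{atc}. These are the closest methods to ours. Comparison with the local gradients at the network average appears in \cite{suda,liu}. Measuring descent by the squared length of the actual step is familiar from \cite{spiderboost,page}. The distance from the snapshots to the average is used in \cite{gtsaga,gtvr}.

This paper makes the following contributions.
\begin{itemize}
\item[(1)] We reduce the analysis of GT-VR to one scalar inequality. The key observation is that the tracking recursion and the descent inequality are driven by the same quantity, defined in \eqref{U_def}. Beyond smoothness and independence, the proof uses the triangle and Cauchy--Schwarz inequalities and one completion of a square.
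\item[(2)] We obtain all conclusions of \cite[Theorem~IV.1]{gtvr} under the single condition \eqref{theta}, which the hypotheses of that theorem imply. The restrictions $\rho^2<\frac13$ and $P>\frac12$ are thereby removed.
\item[(3)] The constants are explicit, and they give the iteration complexity $\mathcal O(\eta^{-1}\epsilon^{-1})$ in place of the $\mathcal O(\eta^{-2}\epsilon^{-1})$ stated in \cite{gtvr}.
\end{itemize}

Section~\ref{sec_pre} fixes notation, and Section~\ref{sec_alg} recalls the problem and the algorithm. Section~\ref{sec_res} states the results, Section~\ref{sec_ana} proves them, and Section~\ref{sec_con} concludes. Numbered references to \cite{gtvr} follow its arXiv version.

\section{Notations and Preliminaries}\label{sec_pre}

\subsection{Mathematical notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\one_n$ for the all-ones vector, $I_d$ for the identity matrix and $\otimes$ for the Kronecker product. Given local vectors $u_1,\dots,u_n\in\R^d$, their stack is $\bu\in\R^{nd}$, their average is $\bar u=\frac1n\sum_iu_i$, and $\bar\bu=\one_n\otimes\bar u$. Thus $n\|\bar u\|^2=\|\bar\bu\|^2\le\|\bu\|^2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Such a function $f$ satisfies
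\begin{equation}\label{taylor}
|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\tfrac L2\|u\|^2 .
\end{equation}

\subsection{Norms of random sequences}
For a sequence $\bu=(\bu^t)_{t\ge1}$ of random vectors in $\R^{nd}$ and a horizon $k\ge0$, let
\[
\nk{\bu}\triangleq\Big(\frac1n\sum_{t=1}^k\E\|\bu^t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm of the first $k$ terms, so it obeys the triangle inequality, and it is nondecreasing in $k$. If $\|\bu^{t+1}\|\le c\|\bw^t\|$ for all $t\ge1$, where $c\ge0$, then separating the first term gives
\begin{equation}\label{shift}
\nk{\bu}\le\|\bu\|_{[1]}+c\|\bw\|_{[k-1]} .
\end{equation}

\section{Problem Description and Distributed Solver}\label{sec_alg}
A network of $n$ agents is to solve
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\quad
f_i\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j},
\end{equation}
where agent $i$ holds the possibly non-convex costs $f_{i,j}$, and $M=\sum_im_i$. Communication is described by a weight matrix $W=(w_{ir})$. In GT-VR, agent $i$ keeps an iterate $x_i^t$, a tracker $y_i^t$, a snapshot $\tau_i^t$ and the estimator
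\begin{equation}\label{v_def}
v_i^t=\nabla f_{i,s_i^t}(x_i^t)-\nabla f_{i,s_i^t}(\tau_i^t)+\nabla f_i(\tau_i^t).
\end{equation}
The index $s_i^t$ is uniform on $\{1,\dots,m_i\}$. A Bernoulli($P$) variable $l_i^t$ decides whether the snapshot is refreshed. Algorithm~\ref{alg} lists the updates.

\begin{algorithm}[H]
\caption{GT-VR \cite{gtvr} at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Given $x_i^1\in\R^d$, set $\tau_i^1=x_i^1$ and $y_i^1=v_i^1=\nabla f_i(x_i^1)$.
\For{$t=1,2,\dots$}
\State $x_i^{t+1}=\sum_{r}w_{ir}(x_r^t-\eta y_r^t)$.
\State Draw $l_i^{t+1}$ and $s_i^{t+1}$.
\State $\tau_i^{t+1}=l_i^{t+1}x_i^{t+1}+(1-l_i^{t+1})\tau_i^t$.
\State Compute $v_i^{t+1}$ from \eqref{v_def}.
\State $y_i^{t+1}=\sum_{r}w_{ir}(y_r^t+v_r^{t+1}-v_r^t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem_finite}
Because $\tau_i^1=x_i^1$, formula \eqref{v_def} also holds at $t=1$. The initial points are fixed and need not agree. Each iterate takes finitely many values, so all expectations over a finite horizon are finite.
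\end{remark}

\section{Convergence Result}\label{sec_res}
The following assumptions are all made in \cite[Theorem~IV.1]{gtvr}.
\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(1)] All $f_{i,j}$ are $L$-smooth with $L>0$, and $f^*\triangleq\inf f>-\infty$.
\item[(2)] $W$ is doubly stochastic, and the network radius $\rho\triangleq\|W-\frac1n\one_n\one_n^T\|$ is less than $1$.
\item[(3)] The variables $l_i^t,s_i^t$ $(1\le i\le n,\ t\ge1)$ are independent.
\end{itemize}
\end{assumption}

The parameter range of that theorem is
\begin{equation}\label{range}
\begin{gathered}
0<\rho^2<\frac13,\qquad 0<\eta<\bar\eta,\\
1-\frac{3\rho^2}{\frac29(1+\frac1\rho)+1+\rho}<P<1 .
\end{gathered}
\end{equation}
Here $\bar\eta$ is the least of the three numbers
\begin{gather*}
\frac{1-3\rho^2}{5L\big(16\rho^2L^2+(32\rho^2L^2+2)(1-P)\frac{\rho+1}\rho\big)},\\
\frac1{6L},\qquad\sqrt{\frac{1-(\frac43+\frac89P)\rho^2}{2\mathrm T}},
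\end{gather*}
and, for a number $\varepsilon_3>0$,
\begin{align*}
\mathrm T/L^2={}&\tfrac{56}3+\tfrac{16}3(1+\tfrac1\rho)(1-P)+32(1+P)\rho^2\\
&+\Big(\tfrac{16}9+16(1-P)\big(1+\rho+\tfrac{2(\rho+1)}{9\rho}\big)\Big)\varepsilon_3 .
\end{align*}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, let $0<P\le1$ and $\eta>0$, and suppose that
\begin{equation}\label{theta}
\theta\triangleq\eta L\Big(\frac{2-P}{P}+\frac{4\rho^2}{(1-\rho)^2}\Big)<1 .
\end{equation}
Then $f(\bar x^k)$ converges almost surely and in mean, and each of
\begin{gather*}
\frac1k\sum_{t=1}^k\E\|\nabla f(\bar x^t)\|^2,\qquad
\frac1k\sum_{t=1}^k\E\|\bx^t-\bar\bx^t\|^2,\\
\frac1k\sum_{t=1}^k\E\|\by^t-\one_n\otimes\nabla f(\bar x^t)\|^2
\end{gather*}
is $\mathcal O(\frac1k)$. In particular, these conclusions hold throughout the range \eqref{range}, for every $\varepsilon_3>0$.
\end{theorem}

\begin{remark}
The last sentence is \cite[Theorem~IV.1]{gtvr}. There the vector $\one_n\otimes\nabla f(\bar x^t)$ is written $\nabla f(\bar\bx^t)$, as the use of \cite[(11)]{gtvr} in its proof shows. That symbol cannot mean the stack of the local gradients $\nabla f_i(\bar x^t)$. Indeed, for $n=2$, $d=m_1=m_2=1$ and $f_1(x)=x=-f_2(x)$, the stack is always $(1,-1)^T$, whereas $\by^t=W^{t-1}(1,-1)^T\to0$.
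\end{remark}

To state the complexity, we collect the initial data:
\[
\Delta\triangleq f(\bar x^1)-f^*,\quad
X_1\triangleq\tfrac{\|\bx^1-\bar\bx^1\|}{\sqrt n},\quad
Y_1\triangleq\tfrac{\|\by^1-\bar\by^1\|}{\sqrt n}.
\]
With $a\triangleq(1-P)/P$, let
\[
B\triangleq\sqrt{\frac\Delta\eta}+\Big(\frac2{1-\rho}+\sqrt a\Big)LX_1+\frac{2\rho\eta L}{(1-\rho)^2}Y_1 .
\]

\begin{definition}[\cite{gtvr}]
A run of $k$ iterations is $\epsilon$-accurate if $\frac1k\sum_{t=1}^k\E\|\nabla f(\bar x^t)\|^2\le\epsilon$.
\end{definition}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, a run is $\epsilon$-accurate once $k\ge9B^2(1-\theta)^{-2}\epsilon^{-1}$. In the range \eqref{range}, this takes
\begin{itemize}
\item[(1)] $\mathcal O(\eta^{-1}\epsilon^{-1})$ iterations;
\item[(2)] $\mathcal O(PM\eta^{-1}\epsilon^{-1})$ component gradients in expectation;
\item[(3)] $\mathcal O(\sum_iN_i\eta^{-1}\epsilon^{-1})$ messages, where agent $i$ has $N_i$ neighbors.
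\end{itemize}
The implied constants depend only on $L$, $\Delta$, $X_1$ and $Y_1$.
\end{corollary}

\section{Theoretical Analysis}\label{sec_ana}
Throughout this section, Assumption~\ref{ass} holds, $0<P\le1$ and $\eta>0$. Averaging the updates over the agents and using $\by^1=\bv^1$ gives
\begin{equation}\label{avg}
\bar y^t=\bar v^t,\qquad\bar x^{t+1}=\bar x^t-\eta\bar v^t .
\end{equation}
We compare each estimator with the local gradient at the average:
\[
g_i^t\triangleq\nabla f_i(\bar x^t),\qquad e_i^t\triangleq v_i^t-g_i^t .
\]
Then $\nabla f(\bar x^t)=\bar g^t=\bar v^t-\bar e^t$. Fix a horizon $k\ge1$ and put
\begin{gather}
X\triangleq\nk{\bx-\bar\bx},\quad Y\triangleq\nk{\by-\bar\by},\quad V\triangleq\nk{\bar\bv},\notag\\
U\triangleq\nk{\be}+\tfrac12\eta LV .\label{U_def}
\end{gather}
The proof has three steps. (1) Mixing bounds $X$ and $Y$ by $U$. (2) Descent bounds $V$ by $U$. (3) Variance reduction bounds $U$ by $X$ and $V$.

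\begin{proposition}\label{prop_net}
The consensus and tracking errors satisfy
\[
X\le X_1+\rho(X+\eta Y),\qquad Y\le Y_1+\rho(Y+2U).
\]
\end{proposition}
\begin{proof}
The matrix $A=(W-\frac1n\one_n\one_n^T)\otimes I_d$ has norm $\rho$ and annihilates every vector $\one_n\otimes u$. Hence
\begin{align*}
\bx^{t+1}-\bar\bx^{t+1}&=A\big(\bx^t-\bar\bx^t-\eta(\by^t-\bar\by^t)\big),\\
\by^{t+1}-\bar\by^{t+1}&=A\big(\by^t-\bar\by^t+\be^{t+1}-\be^t+\bg^{t+1}-\bg^t\big).
\end{align*}
By smoothness and \eqref{avg}, $\|\bg^{t+1}-\bg^t\|\le\eta L\|\bar\bv^t\|$. Now apply \eqref{shift} and the triangle inequality, noting that $2\nk{\be}+\eta LV=2U$.
\end{proof}

The same quantity $U$ governs the change in the cost.

\begin{proposition}\label{prop_des}
We have $V\le U+\sqrt{\Delta/\eta}$ and
\begin{equation}\label{variation}
\sum_{t=1}^k\E|f(\bar x^{t+1})-f(\bar x^t)|\le\eta V(U+V).
\end{equation}
\end{proposition}
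\begin{proof}
Let $\delta^t=f(\bar x^{t+1})-f(\bar x^t)+\eta\|\bar v^t\|^2$. By \eqref{taylor}, \eqref{avg} and $\nabla f(\bar x^t)=\bar v^t-\bar e^t$,
\[
|\delta^t|\le\eta\|\bar e^t\|\|\bar v^t\|+\tfrac12\eta^2L\|\bar v^t\|^2 .
\]
The Cauchy--Schwarz inequality gives $\sum_{t=1}^k\E|\delta^t|\le\eta UV$, which implies \eqref{variation}. Telescoping gives $\sum_{t=1}^k\E\delta^t\ge\eta V^2-\Delta$. Therefore $V(V-U)\le\Delta/\eta$, and so $V-U\le\sqrt{\Delta/\eta}$.
\end{proof}

The third step is the only one that uses the sampling rules.

\begin{proposition}\label{prop_est}
We have
\[
U\le2LX+\frac{2-P}P\,\eta LV+\sqrt a\,LX_1 .
\]
\end{proposition}
\begin{proof}
Let $\tau^t$ be the stack of the snapshots, and put $Z=\nk{\tau-\bar\bx}$ and $S=\eta V$. With $b_j=\nabla f_{i,j}(\bar x^t)-\nabla f_{i,j}(\tau_i^t)$ and $s=s_i^t$, formula \eqref{v_def} reads
\[
e_i^t=\big(\nabla f_{i,s}(x_i^t)-\nabla f_{i,s}(\bar x^t)\big)+\Big(b_s-\frac1{m_i}\sum_{j}b_j\Big).
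\]
The first term has norm at most $L\|x_i^t-\bar x^t\|$. Given $(\bx^t,\tau^t)$, the index $s$ is uniform, so the second term is $b_s$ minus its conditional mean. Centering does not increase a second moment, so its mean square is at most $L^2\E\|\tau_i^t-\bar x^t\|^2$. The triangle inequality now gives
\begin{equation}\label{e_bound}
\nk{\be}\le L(X+Z).
\end{equation}

Each coin $l_i^{t+1}$ is independent of $(\bx^{t+1},\tau^t)$. Using \eqref{avg}, we get
\begin{align*}
\E\|\tau^{t+1}-\bar\bx^{t+1}\|^2={}&P\,\E\|\bx^{t+1}-\bar\bx^{t+1}\|^2\\
&+(1-P)\,\E\|\tau^t-\bar\bx^t+\eta\bar\bv^t\|^2 .
\end{align*}
Summing over $t<k$ and using $\tau^1=\bx^1$ yields
\[
Z^2\le PX^2+(1-P)\big(X_1^2+(Z+S)^2\big).
\]
Subtract $(1-P)Z^2$, divide by $P$ and complete the square:
\[
(Z-aS)^2\le X^2+aX_1^2+(a^2+a)S^2 .
\]
Since $a^2+a\le(a+\frac12)^2$, we obtain $Z\le X+\sqrt aX_1+(2a+\frac12)S$. Insert this in \eqref{e_bound} and add $\frac12LS$. The claim follows because $2a+1=(2-P)/P$.
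\end{proof}

The following arithmetic fact is needed only to compare \eqref{theta} with the original hypotheses. Its proof is in the Appendix.

\begin{lemma}\label{lem_range}
In the range \eqref{range}, $P>\frac12$ and $\theta<\frac{11}{12}$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm}:}
\begin{proof}
By Proposition~\ref{prop_net},
\[
X\le\frac{X_1}{1-\rho}+\frac{\rho\eta\,(Y_1+2\rho U)}{(1-\rho)^2}.
\]
Substitute this and $V\le U+\sqrt{\Delta/\eta}$ in Proposition~\ref{prop_est}. Since $\frac{2-P}P\eta L\le\theta<1$, the result is
\begin{equation}\label{loop}
U\le\theta U+B .
\end{equation}
As $U$ is finite by Remark~\ref{rem_finite}, $U\le B/(1-\theta)$ for every $k$. Propositions~\ref{prop_net} and~\ref{prop_des} then bound $X$, $Y$ and $V$ independently of $k$. From $\bar\bg^t=\bar\bv^t-\bar\be^t$ and $\bar\bv^t=\bar\by^t$ we have
\begin{equation}\label{final}
\nk{\bar\bg}\le V+U,\qquad\nk{\by-\bar\bg}\le Y+U .
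\end{equation}
The three averages in the theorem are therefore at most $(V+U)^2/k$, $nX^2/k$ and $n(Y+U)^2/k$, and each is $\mathcal O(\frac1k)$.

Letting $k\to\infty$ in \eqref{variation} gives $\E\sum_{t\ge1}|f(\bar x^{t+1})-f(\bar x^t)|<\infty$. Hence $f(\bar x^k)$ converges almost surely and in mean. The last assertion follows from Lemma~\ref{lem_range}.
\end{proof}

\noindent{\bf Proof of Corollary \ref{cor}:}
\begin{proof}
By \eqref{final} and Proposition~\ref{prop_des},
\[
\sum_{t=1}^k\E\|\nabla f(\bar x^t)\|^2\le\big(2U+\sqrt{\Delta/\eta}\big)^2\le\frac{9B^2}{(1-\theta)^2},
\]
which is the first claim. In the range \eqref{range}, we have $1-\theta>\frac1{12}$, $a<1$, $\rho^2<\frac13$ and $\eta L<\frac16$. Thus $B\le\sqrt{\Delta/\eta}+6LX_1+2Y_1$, so $B^2=\mathcal O(\eta^{-1})$ and (1) holds. Initialization uses $M\le2PM$ component gradients. One iteration uses at most $PM+2n\le5PM$ of them in expectation, and $2\sum_iN_i$ messages. This gives (2) and (3).
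\end{proof}

\begin{remark}
Three choices account for the saving over \cite{gtvr}. First, summing over time before estimating puts the same unknown on both sides of each recursion. No recursion has to be unrolled, and the contraction factor $\rho$ is kept intact. Second, the reference gradients $\bg^t$ move only with the average, so no bound on $\bx^{t+1}-\bx^t$ is needed. Third, descent is measured by $\bar v^t$, which is also what drives the tracking and snapshot errors. The norm of $\nabla f(\bar x^t)$ therefore enters only at the end, in \eqref{final}.
\end{remark}

\section{Conclusion}\label{sec_con}
The convergence theorem for GT-VR follows from three short estimates, which combine into the scalar inequality \eqref{loop}. The argument covers the full original parameter range and gives an explicit admissible step-size for all $\rho<1$ and $P\in(0,1]$. We do not claim that \eqref{theta} is optimal. In particular, the proof does not exploit the averaging of sampling noise across agents, which gives GT-SAGA a step-size that improves with $n$ \cite{gtsaga}.

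\section{Appendix}
\subsection{Proof of Lemma \ref{lem_range}}
\begin{proof}
Put $r=\rho^2<\frac13$. The denominator in the lower bound on $P$ is
\[
\tfrac{11}9+\rho+\tfrac2{9\rho}\ge\tfrac{11}9+\tfrac{2\sqrt2}3>2,
\]
so $P>\frac12$. Hence $\mathrm T\ge(18+48r)L^2$, and the third number in the definition of $\bar\eta$ gives
\[
9\eta^2L^2<\frac{9-16r}{36+96r}.
\]
Since $(2-P)/P<3$ and $(1-\rho)^2>(1-\frac1{\sqrt3})^2>\frac16$, we have $\theta\le3\eta L(1+8r)$. Therefore
\[
\theta^2<\frac{1+8r}{36+96r}\cdot\frac{(2+16r)(9-16r)}2\le\frac1{18}\cdot\frac{121}8=\frac{121}{144}.
\]
The first factor is at most $\frac1{18}$ because $r\le\frac38$. The second is at most $\frac{121}8$ because $2+16r$ and $9-16r$ sum to $11$.
\end{proof}

\end{document}
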